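# ON THE NUMBER OF FIXED POINTS OF HIGHER-ORDER THRESHOLD NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest number of fixed points of a network of $n$ polynomial threshold elements of degree $d$ is shown to be of order $\min(1,d/\sqrt n)\,2^n$, uniformly in $n$ and $d$. Exact asymptotics are obtained for fixed $d$ when wholly unstable states are counted together with stable ones. In particular, a polynomial of degree $d+1$ on the hypercube has at most $(d+o(1))\binom n{\lfloor n/2\rfloor}$ strict local extrema, and this is attained. The largest $h$-error-correcting code that a network of fixed degree can store is shown to have size of order $2^n/n^{h+1/2}$. The main step is a structure theorem for polynomials near their sign changes. It gives the sharp bound $(d+o(1))\sqrt{2n/\pi}$ for the average sensitivity of a threshold element of degree $d$.

## 1 INTRODUCTION

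We consider two questions about the fixed points of higher-order networks: how many there can be, and how many can be far enough apart to correct errors. Baldi and Venkatesh [1] found that a network of degree $d$ can be programmed with about $n^d$ arbitrary memories, while random interactions produce exponentially many fixed points. Neither result gives the limit of the architecture when the memories and the interactions may both be designed.

For $d=1$ this limit is known. Spink [16], proving a conjecture of Holzman, showed that a quadratic Hamiltonian has at most
$$C_n=\binom n{\lfloor n/2\rfloor}$$
strict local minima. His proof belongs to the Sperner theory used by Erdős [4] and Kleitman [10]. For $d\ge2$ we know of no earlier bound of the correct order. We find the order for all $n$ and $d$. For fixed $d$ we show that the maximal number of strict minima and maxima together is asymptotic to $dC_n$. This is the hypercube counterpart of the fact that a polynomial of degree $d+1$ on the line has at most $d$ extrema. We also show that every fixed degree misses the sphere-packing bound by a factor of order $\sqrt n$, at every fixed error radius.

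These results depend on the average sensitivity of a single element. Gotsman and Linial [5] conjectured that it is maximised by the symmetric function whose $d$ sign changes lie nearest the middle layer. The exact statement is false [3]. Kane proved the sharp Gaussian analogue [8] and, for fixed $d$, the bound $\sqrt n\,(\log n)^{O(1)}$ on the cube [9]. The bound $O(d\sqrt n)$ and its proof by a weighted grading are not ours: we recall them from a preprint of OpenAI [13], which we cite from memory. We include a full proof so that nothing rests on that citation. What we add is the sharp constant, which shows that the original conjecture holds asymptotically for every fixed degree.

Section 2 states the results and derives those on networks. Section 3 treats a single element.

## 2 CAPACITY

Let $\mathbb B^n=\{-1,1\}^n$. Write $x^J$ for the state $x$ with the coordinates in $J$ reversed. Polynomials on $\mathbb B^n$ are taken to be multilinear, and $d\ge1$ throughout.

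**Definition 1** A *network of degree $d$* is a family $q_1,\dots,q_n$ of real polynomials of degree at most $d$, with $q_i$ independent of $x_i$. A state $x$ is a *fixed point* if $x_iq_i(x)>0$ for all $i$. It is *extremal* if it is a fixed point or if $x_iq_i(x)<0$ for all $i$. The network is *symmetric* if $q_i=-\partial H/\partial x_i$ for a Hamiltonian $H$ of degree at most $d+1$.

In a symmetric network the fixed points are the strict local minima of $H$, and the extremal states are its strict local extrema. Our upper bounds need no symmetry, and they cover the homogeneous networks of [1]. Our examples are symmetric but use lower-order terms.

**Definition 2** For a polynomial $F$ with no zero on $\mathbb B^n$, the *average sensitivity* is
$$\operatorname{AS}(F)=\sum_i\mathbf P\{\operatorname{sgn}F(x)\ne\operatorname{sgn}F(x^{\{i\}})\},$$
where $x$ is uniform. An edge on which the sign changes is called *sensitive*.

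### 2.1 UNRESTRICTED FIXED POINTS

**Theorem 1** The following hold both for general and for symmetric networks of degree $d$.

(a) For fixed $d$, the maximal number of extremal states is $(d+o(1))C_n$.

(b) For fixed $d$, the maximal number of fixed points lies between $(\lceil d/2\rceil-o(1))C_n$ and $(d+o(1))C_n$.

(c) For all $n$ and $d$, it lies between $c\min(1,d/\sqrt n)2^n$ and $7\min(1,d/\sqrt n)2^n$, where $c>0$ is absolute.

The proof uses two sensitivity bounds, which are established in Section 3.

**Proposition 1** (cf. [13]) If $F$ has degree at most $d$, then $\operatorname{AS}(F)\le6d\sqrt n$.

**Theorem 2** For fixed $d$, uniformly over $F$ of degree at most $d$,
$$\operatorname{AS}(F)\le(d+o(1))\sqrt{2n/\pi}.$$

The link with networks is a discrete form of the familiar variance formula for a divergence.

**Lemma 1** Suppose that no $q_i$ has a zero, and let $D(x)=\sum_ix_i\operatorname{sgn}q_i(x)$. Then $\mathbf E D^2\le n+\sum_i\operatorname{AS}(q_i)$.

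*Proof.* Put $o_i=\operatorname{sgn}q_i$. For $i\neq j$, averaging $x_ix_jo_io_j$ over $x_i,x_j$ gives $(\partial o_i/\partial x_j)(\partial o_j/\partial x_i)$. This is at most half the sum of the squares of the two factors. Finally, $\sum_j\mathbf E(\partial o_i/\partial x_j)^2=\operatorname{AS}(q_i)$. ∎

*Proof of Theorem 1.* A small perturbation removes the zeros of the $q_i$ and preserves all extremal states. These have $D^2=n^2$, so their number is at most $2^n(1+\max_i\operatorname{AS}(q_i))/n$. The upper bounds follow.

For the lower bounds, monotonicity in $d$ lets us assume $d\le\sqrt n$. Let $k_0=\lceil(n-d)/2\rceil$, and choose a polynomial $P$ of degree $d+1$ with
$$P(k+1)-P(k)=\pm\prod_{l=0}^{d-1}\left(k-k_0-l+\tfrac12\right).$$
Let $H(x)$ be $P$ evaluated at the number of positive coordinates of $x$. The layers $k_0,\dots,k_0+d-1$ consist alternately of strict minima and strict maxima, beginning with minima for one choice of sign. Each has at least a constant multiple of $2^n/\sqrt n$ points, and has $(1+o(1))C_n$ points when $d$ is fixed. ∎

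The same example shows that the constant in Theorem 2 cannot be lowered.

### 2.2 ERROR-CORRECTING FIXED POINTS

Memories that can be recovered from $h$ errors, by any dynamics, must be at mutual Hamming distance at least $2h+1$.

**Theorem 3** Fix $d\ge1$ and $h\ge0$. The largest set of fixed points at mutual distance at least $2h+1$, over all networks of degree $d$, has size $\Theta(2^n/n^{h+1/2})$. Moreover, for fixed $r\ge1$, the largest number of states that a Hamiltonian of degree $d+1$ can make into unique minima of their balls of radius $r$ is $\Theta(2^n/n^{\lfloor r/2\rfloor+1/2})$.

These are the exponents found by Sárközy and Szemerédi [15] and Halász [6] for the solutions of one linear equation.

*Proof.* States of the second kind are at mutual distance greater than $r$. It therefore suffices to prove the first upper bound, and the second lower bound for $r=2h+1$.

*Lower bound.* For $h=0$ use Theorem 1. For $h\ge1$, Bose and Chowla [2] give distinct integers $a_1,\dots,a_n\in[1,N]$, with $N=O(n^h)$, such that different multisets of $h$ of them have different sums. The numbers $v_i=(h+1)N+a_i$ satisfy no nonempty relation $\sum\pm v_i=0$ on at most $2h+1$ distinct indices. Indeed, their size forces equally many signs of each kind, and the choice of the $a_i$ excludes that case.

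By Chebyshev's inequality, $\sum v_ix_i$ takes some value $v$ with probability $\Omega(n^{-h-1/2})$. Each zero of $H=(\sum v_ix_i-v)^2$ is the unique minimum of its ball of radius $2h+1$.

*Upper bound.* Again assume $h\ge1$. Let $A$ be the set in question, and put $L=2^n/(|A|\binom nh)$. We must show that $L=\Omega(\sqrt n)$.

For a word $w=i_1\dots i_l$ of distinct neurons, $1\le l\le d+1$, let $q_w$ be the derivative of $q_{i_1}$ with respect to $x_{i_2},\dots,x_{i_l}$. After a perturbation no $q_w$ has a zero. Choose $x\in A$ uniformly, and choose $K$ distinct neurons uniformly, renaming them $1,\dots,K$. Here $K$ is a large constant.

Let $J\subset[K]$ with $|J|\ge h$. Condition on the identities of all the chosen neurons except $h$ of those in $J$. The balls of radius $h$ about $A$ are disjoint, so for large $n$ the conditional law of $x^J$ has density at most $2L$ with respect to the uniform law. Consider two conditions, with all words drawn from $[K]$.

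1. The sign of $q_w$ is the same at $x^J$ and $x^{J\cup\{j\}}$ whenever $|J|\ge h$ and $J\cup\{j\}\subset[K]\setminus w$.
2. For each word $w$ of length $0,\dots,d$, let $J_w$ be the first $h$ elements of $[K]\setminus w$. Then $x_jq_{wj}(x^{J_w})$ takes each sign for at least $h$ indices $j\in[K]\setminus(w\cup J_w)$.

By Proposition 1, the first condition fails with probability $O_{d,K}(L/\sqrt n)$.

For the second, the $q_{wj}$, with $j$ ranging over all neurons outside $w$, form a network. By Lemma 1 and Proposition 1, its function $D$ satisfies $|D(x^{J_w})|\le n/4$ except with probability $O_d(L/\sqrt n)$. When this holds, each further sampled neuron carries either sign with conditional probability at least $1/3$. The second condition therefore fails with probability at most
$$O_{d,K}(L/\sqrt n)+2(K+1)^{d}K^h(2/3)^{K-d-2h}.$$
Fix $K$ so that the last term is below $1/2$. If $L/\sqrt n$ were small enough, both conditions would hold for some outcome.

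For that outcome we show, by downward induction on length, that every $q_w$ has constant sign on the subcube $\{x^J:J\subset[K]\}$. Words of length $d+1$ give constants. If the claim holds for all $q_{wj}$, then $q_w$ is monotone in each coordinate of the subcube. Its maximum and minimum are attained at $x^{J_+}$ and $x^{J_-}$, where $J_+$ and $J_-$ partition $[K]\setminus w$. Both sets have at least $h$ elements, by condition 2. By condition 1, the signs at these two points equal the sign at $x^{[K]\setminus w}$. This proves the claim.

Since $x$ is a fixed point, it follows that $x_jq_j(x^{J_\emptyset})>0$ for all $j\in[K]$. This contradicts condition 2 for the empty word. ∎

## 3 SENSITIVITY

After proving Proposition 1, we use it to examine a polynomial near a typical sensitive edge. There the polynomial turns out to be a polynomial in one linear form. A dimension count then bounds the total number of roots of these univariate polynomials.

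Let $V_k$ denote the polynomials of degree at most $k$, and let $\|\cdot\|_2$ be the Frobenius norm of a matrix.

### 3.1 THE ORDER OF MAGNITUDE

*Proof of Proposition 1.* We may assume $d\le\sqrt n$. Let $\Pi_k$ be the orthogonal projection onto $|F|^{1/2}V_k\ominus|F|^{1/2}V_{k-1}$, which has dimension $\binom nk$. Put $A=\sum_k(k-n/2)\Pi_k$, so that $\|A\|_2^2=n2^n/4$.

Multiplication by $x_i$ is an operator $X_i$ with $\Pi_kX_i\Pi_l=0$ for $|k-l|>1$. Writing $X_i(t)=e^{\mathrm itA}X_ie^{-\mathrm itA}$, we get $[A,X_i]=(X_i(\pi/2)-X_i(-\pi/2))/2\mathrm i$. This has operator norm at most one, so for every $x$,
$$\sum_{y:\,y_i\ne x_i}A(x,y)^2\le1/4.$$
Sum over $x$ and $i$ and compare with $\|A\|_2^2$. The squared entries at Hamming distance at least two then have total at most $\sum_xA(x,x)^2$.

Let $G$ be multiplication by $x_1\cdots x_n\operatorname{sgn}F(x)$. Parity is orthogonal to $V_{n-1}$, so $\Pi_kG\Pi_l=0$ when $k+l+d<n$. Hence $2^{-n}\|\Pi_kG\Pi_l\|_2^2$ is a probability law with binomial marginals, under which $Z=k+l-n\ge-d$ and $\mathbf EZ=0$.

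Put $\psi(t)=t|t|$ and use $(a-b)^2\le2(\psi(a)-\psi(b))$, valid for $a\ge b$, with $a=k-n/2+d$ and $b=n/2-l$. Since $k-n/2$ and $n/2-l$ have the same law,
$$\mathbf E(Z+d)^2\le4d\,\mathbf E|k-n/2|+2d^2\le2d\sqrt n+2d^2.$$
Thus $\mathbf EZ^2\le3d\sqrt n$, and
$$Q:=\sum_{G(x)=G(y)}A(x,y)^2=\tfrac14\|AG+GA\|_2^2=\tfrac14\,2^n\,\mathbf EZ^2\le\tfrac34d\sqrt n\,2^n.$$
The sum $Q$ includes the diagonal and the sensitive edges. Every other ordered edge contributes at most $1/4$ to $\|A\|_2^2$. So $n2^n/4\le2Q+(n-\operatorname{AS}(F))2^n/4$, which is the claim. ∎

### 3.2 A RANK INEQUALITY

For odd $n$, let $W_{n,t}$ be the sum of the squared Fourier coefficients of majority on level $t$. It is classical [12, §5.3] that $W_{n,t}\to W_t$, where
$$\sum_tW_tz^t=\frac2\pi\arcsin z. \tag{1}$$
The next lemma is modelled on Kronecker's theorem that a rational function has a Hankel operator of finite rank.

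**Lemma 2** Let $n$ be odd, let $a$ be a complex polynomial of degree at most $d$ with no zero on $\mathbb B^n$, and put $u=a/\bar a$. For $x$ uniform and $J_t$ a uniform set of $t$ coordinates,
$$\sum_tW_{n,t}\,\mathbf E|u(x)-u(x^{J_t})|^2\le8dC_n2^{-n}.$$

*Proof.* Let $P$ be the projection onto the complexification of $V_{(n-1)/2}$. The subspace $\bar aV_{(n-1)/2-d}$ of its range has codimension at most $dC_n$, and $u$ maps it into that range. So $(1-P)uP$ has rank at most $dC_n$ and norm at most one. The same holds for $\bar u$, whence $\|[P,u]\|_2^2\le2dC_n$.

The left side equals $\sum_{x,y}P(x,y)^2|u(x)-u(y)|^2$. For $J\neq\emptyset$, $P(x,x^J)^2$ is one quarter of the squared Fourier coefficient of majority at $J$. ∎

### 3.3 LOCAL STRUCTURE

Fix $d$ and a sequence $F_n$ along which $\operatorname{AS}(F_n)/\sqrt n$ converges. By adding a dummy variable and perturbing, we may assume that $n$ is odd and that the coefficients of all monomials of degree at most $d$ are linearly independent over $\mathbb Q$.

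*The limit measure.* Choose $x$ uniformly, number the coordinates in random order, and put $\Phi(J)=F_n(x^{J\cap[n]})$ for finite $J\subset\mathbb N$. Record the sign, in $\{-,0,+\}$, of every rational linear combination of these values.

Let $\Omega$ be the set of all such sign patterns arising from functions $\Phi$ with values in a totally ordered $\mathbb Q$-vector space. It is closed in a countable product of finite sets, hence compact and metrisable. We identify a pattern with a function $\Phi$ realising it. Write $a\lesssim b$ if $|a|\le N|b|$ for some integer $N$, and $a\ll b$ if $N|a|<|b|$ for every $N$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. For $b\neq0$, comparison with rational multiples of $b$ defines a ratio $\langle a/b\rangle\in[-\infty,\infty]$, which is a continuous function of the pattern.

Finite permutations of $\mathbb N$ act on $\Omega$, as do the flips $\sigma_J\Phi=\Phi(\,\cdot\,\triangle J)$. Let $\mu_n$ be $\sqrt n$ times the law of the pattern, and put
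$$S_j=\{\operatorname{sgn}\Phi(\emptyset)\ne\operatorname{sgn}\Phi(\{j\})\}.$$
Then $\mu_n(S_1)=\operatorname{AS}(F_n)/\sqrt n\le6d$. Let $X$ be the union of the countably many clopen sets $\sigma_JS_j$. Along a subsequence, $\mu_n$ converges weakly on each of them. This defines a $\sigma$-finite measure $\mu$ on $X$, invariant under flips and permutations, with
$$\int f\,d\mu\le\liminf\int f\,d\mu_n\qquad\text{for continuous }f\ge0\text{ on }\Omega. \tag{2}$$
Theorem 2 amounts to $\mu(S_1)\le d\sqrt{2/\pi}$. Null sets will always be discarded together with their images under flips and permutations.

Given the numbering, a rational combination $\ell$ of values of $\Phi$ is a polynomial in $x$ of degree at most $d$. By the independence of the coefficients, it vanishes everywhere or nowhere. If $J$ avoids the indices occurring in $\ell$, then
$$\mu\{\operatorname{sgn}\ell\ne\operatorname{sgn}(\ell\circ\sigma_J)\}\le6d\sqrt{|J|}. \tag{3}$$
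To see this, group the other coordinates into blocks of size $|J|$, as in [14], apply Proposition 1 to the cube of block flips, and use (2).

For disjoint $I,J$ put $\partial_I\Phi(J)=\sum_{I'\subset I}(-1)^{|I\setminus I'|}\Phi(J\cup I')$. The following properties pass to the limit and hold almost everywhere. These differences are nonzero for $|I|\le d$ and zero for $|I|>d$. On every finite subcube, $\operatorname{sgn}\Phi$ obeys Proposition 1.

*Exchangeability.* Consider a set of finite measure that is invariant under permutations of all but finitely many indices. We use two facts about Borel, permutation-equivariant properties of the permuted indices. Both hold almost everywhere on the set.

- **(E1)** A property that holds for one index holds for a set of indices of positive density. A property that holds for one tuple holds for infinitely many disjoint tuples.
- **(E2)** In a total preorder of the indices, for every $k$ the set $\{j:j\succeq k\}$ has positive density.

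The first follows from de Finetti's theorem [7], applied to indicators. For the second, at most $\varepsilon L$ of any $L$ indices have at most $\varepsilon L$ of them weakly above. So, after normalising the measure, the density is below $\varepsilon$ with probability at most $\varepsilon$.

*Charts.* For $|I|<d$ and $j\notin I$ write $b_j=\partial_{I\cup\{j\}}\Phi(\emptyset)$. Call $I$ *flat* if $\langle\partial_{I\cup\{j\}}\Phi(J)/b_j\rangle=1$ for all admissible $j$ and $J$. For flat $I$ and $k\notin I$ define
$$s=\langle\partial_I\Phi(\emptyset)/b_k\rangle,\qquad c_j=\langle b_j/b_k\rangle.$$
Indices outside $I\cup\{k\}$ are *free*. If $s$ and $c_j$ are finite, a free flip $\sigma_j$ sends $(s,c_j)$ to $(s+c_j,-c_j)$ and leaves the other $c_i$ unchanged.

For an interval $B$ of length one and $0<\delta\le1$, let $E(B,\delta)$ be the set where $I$ is flat, $s\in B$, and $\{j:|c_j|\ge\delta\}$ has lower density at least $\delta$.

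**Lemma 3** The measure of $E(B,\delta)$ is bounded in terms of $d$ and $\delta$ alone. Moreover, $\mu(E(B,\delta)\cap\{c_j=0\}\cap S_j)=0$ for every free $j$.

*Proof.* Write $E=E(B,\delta)$. Cover the $\delta$-neighbourhood of $B$ by a rational grid of $O(1/\delta)$ points with mesh below $\delta/2$. If $|c_j|\ge\delta$, some grid point $r$ lies strictly between $s$ and $s+c_j$. Then $\sigma_j$ changes the sign of $\partial_I\Phi(\emptyset)-rb_k$. Averaging (3) over $j$ and using Fatou's lemma gives $\delta\mu(E)=O(d/\delta)$.

Next take $L$ free indices, and partition $E$ according to which of them have $c_j=0$. Each part is invariant under the flips of those indices. Averaging Proposition 1 over the resulting subcubes gives
$$\sum_j\mu(E\cap\{c_j=0\}\cap S_j)\le6d\sqrt L\,\mu(E).$$
The $L$ terms are equal, and $L$ is arbitrary. ∎

**Definition 3** The pair $(I,k)$ is a *chart* for $\Phi$ if $\Phi$ lies in some $E(B,\delta)$ and all the $c_j$ are finite.

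This property is unchanged by every flip.

**Lemma 4** Almost every $\Phi\in X$ has infinitely many disjoint charts.

*Proof.* Let $R$ be the set where $\{j:\Phi\in S_j\}$ has positive lower density. By Fatou's lemma, $R$ is a countable union of permutation-invariant sets of finite measure.

Let $X_0$ consist of the points of $X$ with no flip in $R$. Apply (E1) on $S_1\cap X_0$, for each $J$, to the property $\sigma_J\Phi\in S_j$ of the indices $j\notin J\cup\{1\}$. It shows that almost everywhere on this set $\operatorname{sgn}\Phi(J)$ depends only on whether $1\in J$. So the sets $S_j\cap X_0$, $j\le L$, are essentially disjoint, and on each of them $\sigma_{[L]}$ changes the sign of $\Phi(\emptyset)$. By (3), $L\mu(S_1\cap X_0)\le6d\sqrt L$ for all $L$. Hence $X_0$ is null. By (E1) and flip invariance, it now suffices to find one chart almost everywhere on $R$.

Choose $I$ of largest size below $d$ such that $\partial_I\Phi(\emptyset)\lesssim b_k$ for some $k$. The empty set qualifies, because some edge at $\emptyset$ is sensitive. Maximality gives $\partial_{I'\cup\{i\}}\Phi(\emptyset)\ll\partial_{I'}\Phi(\emptyset)$ whenever $|I|<|I'|\le d$. Newton's formula
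$$\partial_{I'}\Phi(J)=\sum_{J'\subset J}\partial_{I'\cup J'}\Phi(\emptyset)$$
then shows that $I$ is flat.

By (E2), every $k$ has a positive density of indices $j$ with $|b_j|\ge|b_k|$. So every $k$ with $\partial_I\Phi(\emptyset)\lesssim b_k$ places $\Phi$ in a set $E(B,\delta)$. Suppose the $b_j$ had no largest order of magnitude. Then for each $j\notin I$ we could choose such a $k$ with $b_j\ll b_k$. Lemma 3 would give $\Phi\notin S_j$ for all these $j$, contrary to $\Phi\in R$. Thus some $b_k$ has the largest order, and $(I,k)$ is a chart. ∎

Fix $(I,k)$, and let $Y$ be the set where it is a chart. By Lemma 3, (E1) and (E2) apply on $Y$ to the free indices. The next lemma is an argument of Choquet–Deny type.

**Lemma 5** Let $Y'\subset Y$ be Borel, and let $j$ range over all but finitely many free indices. Let $v\in\mathbb R^p$, $u_j\in\mathbb R^p\sqcup\{*\}$ and $\theta$ be Borel functions on $Y'$, where $v$ has first coordinate $s$. Assume the following.

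- Permutations of these indices preserve $Y'$, $v$ and $\theta$, and permute the $u_j$.
- When $u_j\ne*$, the flip $\sigma_j$ stays in $Y'$, sends $(v,u_j)$ to $(v+u_j,-u_j)$, and fixes $\theta$ and the other $u_i$.

Then:

(a) If $p=2$, the vectors $u_j\ne*$ almost everywhere lie on a line through the origin.

(b) If $v=s$ and $u_j=c_j$, then, after further invariants are adjoined to $\theta$, the measure of $(\theta,s,(c_j))$ is
$$\pi(d\theta)\,\lambda_\theta(ds)\,\nu_\theta^{\otimes\mathbb N}.$$
Here $\nu_\theta$ is a symmetric probability law not concentrated at zero. Either $\lambda_\theta$ is Lebesgue measure, or $\nu_\theta$ is carried by a lattice $\alpha\mathbb Z$ and $\lambda_\theta$ is $\alpha$ times counting measure on a coset of it.

*Proof.* Adjoin to $\theta$ the limiting empirical laws of the $c_j$ and of the $u_j$, and call the latter $\nu$. By Lemma 3, $\mu$ becomes finite on $Y'$ after multiplication by a suitable positive function of $(s,\theta)$. De Finetti's theorem and disintegration therefore give a representation $\pi(d\theta)\lambda_\theta(dv)\nu^{\otimes\mathbb N}$. Almost every $\lambda=\lambda_\theta$ is nonzero, and is finite on every strip $|s|\le T$.

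Let $\check\nu$ be the reflection of $\nu$. Flip invariance says that
$$\lambda(A)\,\nu(du)=\lambda(A+u)\,\check\nu(du)\qquad\text{on }\mathbb R^p.$$
Hence $\nu$ and $\check\nu$ are equivalent there. For $\nu$-almost every $u$ we have $\lambda(\cdot+u)=\rho(u)\lambda$, where $\rho=d\nu/d\check\nu$. The translations that multiply $\lambda$ by a positive constant form a closed group, on which that constant is continuous and multiplicative. This group contains the closed group $\Gamma$ generated by the support of $\nu$ in $\mathbb R^p$.

(a) If $\Gamma$ spans the plane, it contains points $w_i\to\infty$ with bounded first coordinate. Changing signs, we may assume $\rho(w_i)\ge1$. A bounded set of positive measure then has infinitely many disjoint translates in one strip, each of at least the same measure. This is impossible.

(b) Here $\Gamma\ne\{0\}$. If $\rho\not\equiv1$, then $\lambda([-T,T])/T\to\infty$. By the uniformity in $B$ in Lemma 3, and Fatou's lemma, this happens only for a null set of $\theta$. So $\nu$ is symmetric and $\lambda$ is $\Gamma$-invariant. Finally, adjoin the coset $s+\Gamma$ to $\theta$ and absorb the normalisation into $\pi$. ∎

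We can now prove the structure theorem. For a finite set $J$ of free indices, put $s(J)=s+\sum_{j\in J}c_j$.

**Proposition 2** For almost every $\Phi\in Y$ there are $\kappa\ne0$ and a nonzero real polynomial $g$ of degree at most $d$ such that
$$\langle\Phi(J)/\kappa\rangle=g(s(J))\qquad\text{for all finite sets }J\text{ of free indices.}$$

*Proof.* The function $s(J)$ takes infinitely many values even when $J$ must avoid a given finite set. So $g$ is determined up to a scalar, and $\kappa$ up to $\asymp$. The degree bound follows from the vanishing of differences of order $d+1$, taken in directions with $c_j\ne0$.

We prove existence for every $\Psi=\partial_{I'}\Phi$, where $I'$ is free and $J$ avoids $I'$, by downward induction on $|I'|$. When $|I'|=d$, $\Psi$ is constant. Suppose that each $\partial_j\Psi$ is represented by $(\kappa_j,g_j)$. The orders of magnitude of the $\kappa_j$ are unchanged by free flips. If all $\kappa_j\ll\Psi(\emptyset)$, take $\kappa=\Psi(\emptyset)$ and $g=1$. So assume that $\Psi(\emptyset)\lesssim\kappa_j$ for some $j$.

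For $\kappa\gtrsim\kappa_j,\kappa_l$ write $\tilde g_j=\langle\kappa_j/\kappa\rangle g_j$. Computing $\partial_j\partial_l\Psi$ in two ways gives the polynomial identity
$$\tilde g_j(y+c_l)-\tilde g_j(y)=\tilde g_l(y+c_j)-\tilde g_l(y). \tag{4}$$

*The $\kappa_j$ have a largest order.* Suppose not, and choose $l$ with $c_l\ne0$. By (E2), a positive density of indices $j$ have $c_j\ne0$ and $\kappa_j\lesssim\kappa_l$. By (4), $g_j$ is constant whenever $\kappa_j\gg\kappa_l$.

Choose $i$ with $\kappa_i\gg\kappa_l$ and $\kappa_i\gg\Psi(\emptyset)$. Then $\Psi(\{i\})\asymp\kappa_i$. Apply (E1) at $\sigma_i\Phi$ to the property $\kappa_j\asymp\Psi(\emptyset)$, which holds there for $j=i$. It follows that a positive density of indices $j$ have $\kappa_j\asymp\kappa_i$. For $j\neq i,l$ put
$$t=\langle\Psi(\emptyset)/\partial_i\Psi(\emptyset)\rangle,\qquad e_j=\langle\partial_j\Psi(\emptyset)/\partial_i\Psi(\emptyset)\rangle.$$
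For each fixed $i,l$, Lemma 5 applies on the set where $c_l\ne0$, $\kappa_i\gg\kappa_l$ and $t$ is finite. We take $v=(s,t)$, with $u_j=(c_j,e_j)$ if $e_j$ is finite and $u_j=*$ otherwise. We have found vectors $u_j$ with $c_j\ne0=e_j$, and others with $e_j\ne0$. By Lemma 5(a), this case is null.

*Integration.* Let $\kappa$ have the largest order. Then $\langle\Psi(J)/\kappa\rangle$ is always finite. Choose $i,l$ with $\kappa_i\asymp\kappa$ and $c_l\ne0$. Let $G$ be the polynomial with $G(0)=0$ and $G(y+c_l)-G(y)=\tilde g_l(y)$. By (4), the polynomial $\tilde g_j(y)-G(y+c_j)+G(y)$ has period $c_l$, so it is a constant $e_j$. Therefore, for some real $t$,
$$\langle\Psi(J)/\kappa\rangle=G(s(J))+t+\sum_{j\in J}e_j. \tag{5}$$

Divide (5) by the leading coefficient of $\tilde g_i$. The resulting $G$, $t$ and $e_j$ no longer depend on the choice of $\kappa$. For fixed $i,l$, the functions $v=(s,t)$ and $u_j=(c_j,e_j)$, $j\ne i,l$, then satisfy the hypotheses of Lemma 5. So $e_j$ is a fixed multiple of $c_j$ for these $j$. Thus (5) is a polynomial in $s(J)$ on the sets $J$ avoiding $i$ and $l$.

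By (E1) there are infinitely many disjoint choices of $(i,l)$. With $\kappa$ held fixed, any two of the resulting polynomials agree at infinitely many points, so they coincide. Every finite $J$ avoids one of the choices. The common polynomial is nonzero because $\tilde g_i\ne0$. ∎

### 3.4 COUNTING THE ROOTS

*Proof of Theorem 2.* Let $Y_K$ be the set of $\Phi$ having a chart contained in $[K]$. By Lemma 4, almost every point of $S_1$ has a chart avoiding $1$. Permutation invariance gives
$$\mu(S_{K+1}\cap Y_K)\to\mu(S_1)\qquad(K\to\infty). \tag{6}$$

Fix $K$ and partition $Y_K$ according to the first such chart in some fixed order. Make the polynomial $g$ of Proposition 2 monic. Let $\varepsilon$ be the sign for which $\operatorname{sgn}\Phi(J)=\varepsilon\operatorname{sgn}g(s(J))$ away from the roots of $g$. Apply Lemma 5(b) on each part, to the indices above $K$, with the chart, $g$ and $\varepsilon$ included in $\theta$. Write $m=\deg g$ and
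$$\mathcal R=\int m\,\mathbf E_{\nu_\theta}|c|\;\pi(d\theta).$$
We show that $\mu(S_{K+1}\cap Y_K)\le\mathcal R\le d\sqrt{2/\pi}$. With (6), this proves the theorem.

*Sign changes are bounded by roots.* Fix $\theta$ and $c=c_{K+1}$. The value $c=0$ contributes nothing, by Lemma 3. If $\lambda_\theta$ is Lebesgue measure, a sign change requires a root of $g$ between $s$ and $s+c$. Such $s$ have measure at most $m|c|$.

In the lattice case, $g$ does not determine the sign at its own roots. Consider a progression $s_r=s_0+rc$, $r\in\mathbb Z$. Given $\theta$ and $s$, de Finetti's theorem makes $\operatorname{sgn}\Phi(\emptyset)$ independent of $c_{K+1}$. Together with flip invariance, this shows that the joint laws of the signs across the successive edges $(s_r,s_{r+1})$ have consistent marginals. Glue them into one random sequence of signs. It agrees with $\varepsilon\operatorname{sgn}g(s_r)$ wherever $g(s_r)\ne0$.

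This sequence has at most $m$ changes. Otherwise $g$ would alternate weakly at $m+2$ points, and the vanishing of its divided difference there would force $g=0$. There are $|c|/\alpha$ progressions, with mass $\alpha$ per point, so the bound is again $m|c|$. Integration gives the first inequality.

*Roots are bounded by the degree.* Choose disjoint blocks $B_0,\dots,B_d$ of $M$ indices above $K$, and a positive integer $\tau$. Put
$$a=\Big[\big(1+\mathrm i\tau(\sigma_{B_0}-1)\big)\prod_{l=1}^d\big(1+\tau(\sigma_{B_l}-1)\big)\Phi\Big](\emptyset).$$
Before the limit is taken, and given the numbering, $a$ is a polynomial in $x$ of degree at most $d$. Its real part is an integer combination of values of $\Phi$ with coefficient sum one, so it has no zero.

The function $u=a/\bar a$ extends continuously to $\Omega$ as $(1+\mathrm iz)/(1-\mathrm iz)$, where $z=\langle\operatorname{Im}a/\operatorname{Re}a\rangle$. On the clopen set $\{\operatorname{Re}a=0\}$ we put $u=1$. Let $J_t$ consist of $t$ further indices above $K$. Since $\sqrt n\,C_n2^{-n}\to\sqrt{2/\pi}$, Lemma 2 and (2) give
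$$\sum_tW_t\int_{Y_K}|u-u\circ\sigma_{J_t}|^2\,d\mu\le8d\sqrt{2/\pi}. \tag{7}$$

Condition on $\theta$ and on the sums $\beta_l=\sum_{j\in B_l}c_j$, and suppose that $m\ge1$ and all $\beta_l\ne0$. By Proposition 2, the flip $\sigma_{B_l}$ acts on $g$ as translation by $\beta_l$. So, up to a real factor, $a$ is represented by a monic polynomial $g_\tau(s)$. As $\tau\to\infty$,
$$\tau^{-m}g_\tau(\tau y)\to\Big(1+\mathrm i\beta_0\frac{d}{dy}\Big)p(y),\qquad p(y)=\prod_{l=1}^d\Big(1+\beta_l\frac d{dy}\Big)y^m.$$

Each real factor preserves real-rootedness, lowers every multiplicity by one, and creates only simple new roots. This is Nuij's device [11], and it follows from the monotonicity of the logarithmic derivative between its poles. Hence $p$ has simple real roots $r_1,\dots,r_m$. The roots of $p+\mathrm i\beta_0p'$ satisfy $\sum_k1/(y-r_k)=\mathrm i/\beta_0$, so they all lie in the same open half-plane, upper or lower.

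Consequently $u=U_\tau(s/\tau)$ for large $\tau$, where $U_\tau-1$ converges in $L^2(\mathbb R)$ to $V=U-1$, with
$$U=\frac{p+\mathrm i\beta_0p'}{p-\mathrm i\beta_0p'}.$$
The poles of $U$ lie in one half-plane, so the Fourier transform $\hat V$ is supported on a half-line. Also, $U$ winds $m$ times around the unit circle. By Plancherel's theorem,
$$\frac1{2\pi}\int|\eta|\,|\hat V(\eta)|^2d\eta=\Big|\int U'(\bar U-1)\,dy\Big|=2\pi m. \tag{8}$$

Let $\varphi$ be the characteristic function of $\nu_\theta$, which is real. The flip $\sigma_{J_t}$ adds to $s$ a sum of $t$ independent steps with law $\nu_\theta$. By Plancherel's theorem and (1), the conditional contribution to (7) is
$$\frac1{2\pi}\int|\widehat{(u-1)}(\xi)|^2\sum_t2W_t\big(1-\varphi(\xi)^t\big)\,d\xi=\frac1{2\pi}\int|\widehat{(u-1)}(\xi)|^2\,\frac4\pi\arccos\varphi(\xi)\,d\xi. \tag{9}$$
The transform is taken with respect to $\lambda_\theta$. In the lattice case the integral runs over $|\xi|\le\pi/\alpha$.

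Now $\arccos\varphi\ge\sqrt{2(1-\varphi)}\ge\mathbf E|2\sin(c\xi/2)|$, so
$$\liminf_{\xi\to0}\frac{\arccos\varphi(\xi)}{|\xi|}\ge\mathbf E|c|.$$
Also, $\tau^{-1}\widehat{(u-1)}(\eta/\tau)\to\hat V(\eta)$ in $L^2$ on bounded intervals. In the lattice case this holds because the step functions of mesh $\alpha/\tau$ obtained by sampling $U_\tau-1$ converge to $V$ in $L^2$. Substituting $\xi=\eta/\tau$ and using (8), we find that the lower limit of (9) as $\tau\to\infty$ is at least $8m\,\mathbf E|c|$.

Fatou's lemma applied to (7) now gives
$$\int m\,\mathbf E_{\nu_\theta}|c|\;\mathbf P\{\beta_0\cdots\beta_d\ne0\mid\theta\}\,\pi(d\theta)\le d\sqrt{2/\pi}.$$
Each $\beta_l$ is the position of a nondegenerate random walk after $M$ steps. The probability therefore tends to one as $M\to\infty$. A last application of Fatou's lemma gives $\mathcal R\le d\sqrt{2/\pi}$. ∎

## 4 CONCLUSION

Raising the degree by one multiplies the number of arbitrary memories by a factor of order $n$ [1]. Its effect on the best designed network is quite different: *for fixed degree, each further order of interaction adds asymptotically one middle layer of the cube to the maximal number of extremal states.* A positive fraction of all states can be made stable exactly when $d$ is at least of order $\sqrt n$. For error-correcting memories, no fixed degree improves on the order of magnitude reached by pairwise interactions.

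Two questions remain. For $d\ge2$, Theorem 1 determines the constant for fixed points alone only to within a factor of two. We expect $\lceil d/2\rceil$ to be correct for symmetric networks, but have not proved it. The proof of Theorem 3 gives a poor dependence on $d$, and we do not know whether the true dependence is linear when $h\ge1$.

## References

[1] P. Baldi and S. S. Venkatesh, "On properties of networks of neuron-like elements," *Neural Information Processing Systems*, 1987.

[2] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, 1962.

[3] B. Chapman, "The Gotsman–Linial conjecture is false," *Proc. 29th ACM–SIAM SODA*, 2018.

[4] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[5] C. Gotsman and N. Linial, "Spectral properties of threshold functions," *Combinatorica*, vol. 14, 1994.

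[6] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[7] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*, Springer, 2005.

[8] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions," *Comput. Complexity*, vol. 20, 2011.

[9] D. M. Kane, "The correct exponent for the Gotsman–Linial conjecture," *Comput. Complexity*, vol. 23, 2014.

[10] D. J. Kleitman, "On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors," *Adv. Math.*, vol. 5, 1970.

[11] W. Nuij, "A note on hyperbolic polynomials," *Math. Scand.*, vol. 23, 1968.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] OpenAI, preprint on the average sensitivity of polynomial threshold functions, 2026 (cited from memory).

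[14] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377, 2004.

[15] A. Sárközy and E. Szemerédi, "Über ein Problem von Erdős und Moser," *Acta Arith.*, vol. 11, 1965.

[16] H. Spink, "Local maxima of quadratic Boolean functions," arXiv:1310.1570, 2013.
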